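# Tight Limits of Gradient Penalties for Distributed Wasserstein Estimation in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed adversarial domain adaptation selects collaborators by their Wasserstein distance to the target, which it estimates with a gradient-penalized discriminator. The usual penalty is evaluated between samples of the two domains, and these points are unavailable when the nodes do not share data. We determine how accurate any replacement can be. Suppose that the data lie in the unit ball of $\mathbb R^d$, the discriminator is optimized over all $C^1$ functions, the penalty weight is $\lambda\ge1$, and the nodes exchange $b$ bits to decide where to penalize. For large $d$, the best worst-case factor by which the distance is overestimated is of order

$$K(\Lambda)=\big(1-\Lambda^{-2/d}\big)^{-1/2},\qquad \Lambda=\lambda d\,(1+b)^{1/d}.$$

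It equals $(1+o(1))K(\Lambda)$ if $d,\lambda\to\infty$ and either $\ln\Lambda=o(d)$ or $\ln(1+b)=o(d\ln(\lambda d))$. For polynomial $\lambda$, the factor is therefore of order $\sqrt{d/\ln d}$ even with $2^{O(d)}$ bits, and a constant factor takes $2^{\Theta(d^2)}$ bits. On datasets of $n=2^{o(d^2)}$ points it takes $\Omega(nd)$ bits. Two explicit samplers give the upper bounds, and one of them needs no communication.

## 1 Introduction

In unsupervised domain adaptation, the accuracy reached on a target domain depends on the domain from which it adapts. The FRuDA framework of Gan et al. [1] makes this choice with an algorithm called Optimal Collaborator Selection (OCS). OCS scores each candidate by its own error and by its Wasserstein distance $W_1$ to the target. The authors prefer $W_1$ to other discrepancies because it can be obtained from a discriminator, which two nodes can train by exchanging gradients.

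The discriminator objective has two parts. The first is a difference of two averages, and each node can compute its own average. The second is a *gradient penalty*, which stands in for the Lipschitz constraint. In centralized training, the penalty is evaluated on segments joining source samples to target samples [2], [3]. Neither node of a distributed system can form these segments, and [1] does not specify which points should replace them. This paper asks how well the best possible replacement performs.

**Setup and Challenges.** A collaborator node holds a feature distribution $\mu$ and a target node holds a feature distribution $\nu$, both in the unit ball of $\mathbb R^d$. They communicate, and each then chooses a distribution of penalty points. As in [1], the discriminator is taken to be optimal, and we place no restriction on its architecture. Three difficulties arise.

- *Coverage.* The discriminator can be steep at no cost wherever it is not penalized. This inflates the estimate.
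- *Dimension.* A node that does not know where its partner's data lie must cover all directions, and each cone of directions receives little mass.
- *Interaction.* The nodes may describe their data to each other in any way, so a lower bound has to handle arbitrary protocols.

**Contributions.** Let $\lambda\ge1$ be the penalty weight and let $b$ be the number of bits exchanged. All results concern worst-case data and large $d$.

1. We prove that every choice of penalty points overestimates some distance by a factor $(1-o(1))K(\Lambda)$, with $K$ and $\Lambda$ as in the abstract (Theorem 1 and Corollary 1). The protocol may be randomized and have any number of rounds. The same factor appears in the score of the collaborator that OCS selects.
2. We give two samplers that match this bound (Theorem 2). Radial Penalty Sampling (RPS) uses no communication and achieves $(1+4/\lambda+o(1))K(\lambda d)$. Histogram-Assisted Penalty Sampling (HAPS) spends $b$ bits to replace $\lambda d$ by $\Lambda$, at the cost of an additive constant.
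3. We extend the lower bound to protocols that run afresh for each penalty point, and to centralized samplers that see a minibatch from both domains (Theorem 3).

Section 2 defines the model and §3 reviews earlier work. Section 4 presents the bounds, and §5 discusses their consequences and scope. All proofs of the theorems are in the Appendix.

## 2 Preliminaries and Design Goals

### 2.1 Primer on Gradient Penalties

A *discriminator* is a $C^1$ function $f:\mathbb R^d\to\mathbb R$ with bounded gradient. For a compactly supported signed measure $\xi$ of total mass zero and a finite measure $\sigma$, put

$$V(\xi;\sigma)=\sup_f\Big\{\int f\,d\xi-\int(|\nabla f|-1)_+^2\,d\sigma\Big\}.$$

Given a probability distribution $\sigma$ of penalty points, the estimate of $W_1(\mu,\nu)$ is

$$\widehat W=V(\mu-\nu;\lambda\sigma).$$

Smooth 1-Lipschitz functions pay no penalty, so Kantorovich duality gives $\widehat W\ge W_1(\mu,\nu)$. The two-sided penalty $(|\nabla f|-1)^2$ has the same optimal value (Lemma 1). Our results therefore cover both forms.

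FRuDA reports $D(f)=\int f\,d(\mu-\nu)$ for the trained discriminator, without subtracting the penalty. If $f$ is within $\epsilon$ of optimal, then $D(f)\ge\widehat W-\epsilon$, so lower bounds carry over. If $f$ has a nonnegative objective, its penalty is at most $D(f)$. Hence $(1-\alpha)D(f)\le V(\mu-\nu;\alpha\lambda\sigma)$ for every $\alpha\in(0,1)$, and upper bounds carry over after this change of constants.

### 2.2 Design Requirements for a Distributed Penalty

**Communication.** A *$b$-bit sampler* is a two-party protocol with shared and private randomness and at most $2^b$ possible transcripts. Each node knows its own distribution completely. At the end, the nodes output probability measures $\sigma_C$ and $\sigma_T$ on $\mathbb R^d$, and $\sigma=(\sigma_C+\sigma_T)/2$. All maps are assumed measurable.

The transcript may contain discriminator gradients, summaries of the data, or raw samples. We do not charge for the further communication needed to maximize over $f$.

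**Accuracy.** A sampler has *distortion* at most $A$ if, for all $\mu,\nu$ in the unit ball, $\widehat W\le A\,W_1(\mu,\nu)$ with probability at least $1/2$. We write $A^*(d,\lambda,b)$ for the infimum of the distortion over $b$-bit samplers.

Two familiar choices have unbounded distortion for every $\lambda$.

- *Penalizing at the data.* Let $\mu=\delta_x$ and $\nu=\delta_y$ with $x\ne y$. A discriminator can be flat at both points and take any values there, so $\widehat W=\infty$.
- *Interpolating independent samples*, as in [3]. Let $d\ge2$, let $x\neq y$ be unit vectors, and take $\mu=(1-a)\delta_0+a\delta_x$ and $\nu=(1-a)\delta_0+a\delta_y$. Fix a discriminator with $f(x)-f(y)\ge1$ and $|\nabla f|\le1$ on $[0,x]\cup[0,y]$. A product of a radial and an angular function will do. The penalty mass off these two segments is at most $a^2$. Thus $\widehat W\ge a-O(a^2)$ as $a\to0$, whereas $W_1=a|x-y|$, and $|x-y|$ can be arbitrarily small.

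## 3 Related Work

**Related work on gradient penalties.** The interpolation penalty is due to Gulrajani et al. [3], and Shen et al. [2] brought it to domain adaptation. Petzka et al. [4] studied its one-sided form. Kodali et al. [5] proposed penalizing at noisy copies of the data, and RPS belongs to this family. Experiments show that penalized discriminators often estimate $W_1$ poorly [6]–[8].

The closest theoretical work is by Milne and Nachman [9]. For the interpolation sampler and bounded densities, they identify the optimal value with a congested transport cost in the sense of [10]. They deduce that $\widehat W\ge W_1(1+CW_1/\lambda)$, where $C>0$ depends on the instance. Our Lemma 2 is the easy direction of their duality, and Lemma 1 carries out a convexification that they suggest. Their bound concerns one sampler. Ours holds for all samplers with a given budget, grows with the dimension, and is attained. We know of no earlier bound of this kind.

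**Related work on distributed distance computation.** Andoni, Indyk and Krauthgamer [11] proved that approximating the earth mover distance on the $d$-dimensional hypercube within a factor $A$ needs $\Omega(d/A)$ bits. That result applies to every estimator. Ours applies to penalty estimators and tolerates far larger budgets. Methods that exchange interpolating measures [12] are outside our model.

**Related techniques.** Estimates for spherical caps and overlapping balls underlie the $\sqrt d$ factor in random partitions of Euclidean space [13] and the analysis of locality-sensitive hashing [14]. We use the same estimates. Our accounting of information over independent pairs is the standard direct-sum argument [15]. Smoothing a function defined on a net, as HAPS does, is familiar from the theory of Lipschitz almost-extensions [16].

## 4 Limits of Distributed Gradient Penalties

For $\Lambda>1$, write $K(\Lambda)=(1-\Lambda^{-2/d})^{-1/2}$. This function is decreasing. From $u/(1+u)\le1-e^{-u}\le u$ we get

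$$\frac{d}{2\ln\Lambda}\le K(\Lambda)^2\le1+\frac d{2\ln\Lambda}.\tag{1}$$

Concavity of $1-e^{-u}$ gives

$$K(\Lambda^a)\le \frac{K(\Lambda)}{\sqrt a}\quad(0<a\le1),\qquad K(\Lambda^a)\ge \frac{K(\Lambda)}{\sqrt a}\quad(a\ge1).\tag{2}$$

Every $o(1)$ term below tends to zero as $d\to\infty$, uniformly in $\lambda\ge1$ and in the budgets.

### 4.1 A Lower Bound for Every Sampler

Consider two points $x,y$ at distance $r$, and place a disc halfway between them, perpendicular to their segment. Choose its radius so that the shortest path around it has length $Kr$. A discriminator that is steep only on the disc can then separate $x$ from $y$ by almost $Kr$.

Seen from either point, the disc occupies a fraction of about $(1-K^{-2})^{d/2}$ of all directions. A node that does not know the direction of its partner is unlikely to place much penalty there. Using many independent pairs makes these directions expensive to communicate.

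**Theorem 1.** *For every $\eta\in(0,1/100]$ there is a $d_0$ with the following property. Let $d\ge d_0$, $\lambda\ge1$, $b\ge0$ and $n\ge1$, and put*

$$\Lambda_n=\lambda d\,n^{1/d}\,e^{b/(\eta n)}.$$

*For every $b$-bit sampler there are distributions $\mu\ne\nu$, each uniform on $n$ points of the unit ball, such that with probability at least $3/4$,*

$$\widehat W\ge(1-45\eta)\,K(\Lambda_n)\,W_1(\mu,\nu).$$

The proof is in Appendix A.2. The factor $e^{b/(\eta n)}$ reflects what the nodes can learn about each pair. The factor $n^{1/d}$ is the price of fitting $n$ separated pairs into the ball.

### 4.2 Matching Samplers

Let $u$ be uniform on $[0,1]$, and let $\Theta$ be an independent uniform unit vector.

**Algorithm 1: Radial Penalty Sampling (RPS).** To produce a penalty point, a node does the following.

1. Draw $x$ from its own distribution.
2. Output $x+2u\Theta$ or $ux$, each with probability $1/2$.

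The first option connects nearby points. The second connects distant points through the origin. RPS does not depend on $\lambda$.

Communication lets the nodes handle distant points directly, so they can concentrate the radial penalty in a smaller radius $\rho$.

**Algorithm 2: Histogram-Assisted Penalty Sampling (HAPS).** The parameters $\varepsilon<\rho<\rho'$ and $M$ are set in Appendix A.4. The nodes share an $\varepsilon$-net of the ball of radius 2, and $\mathrm{rd}(z)$ denotes a nearest net point to $z$.

1. Each node computes the law of $\mathrm{rd}(z)$, where $x$ is drawn from its data and $z$ is uniform in the ball of radius $\rho$ around $x$.
2. The nodes round these two histograms to multiples of $1/M$ and exchange them. Both compute the same optimal coupling of the rounded histograms.
3. To produce a penalty point, a node draws $x$ and $z$ as in step 1. It outputs one of the following, each with probability $1/5$:
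   - the point $x+2\rho u\Theta$;
   - a uniform point in the ball of radius $\rho'$ around $x$;
   - a uniform point of the segment $[z,\mathrm{rd}(z)]$;
   - a uniform point of a segment drawn from the coupling;
   - a uniform point of the segment between two independent uniform net points.

If $b$ is small, as specified in Appendix A.4, HAPS runs RPS instead.

**Theorem 2.** *Let $\lambda\ge1$, $b\ge0$ and $\Lambda=\lambda d(1+b)^{1/d}$. The following bounds hold deterministically for all $\mu,\nu$ in the unit ball.*

*(a) RPS gives $\widehat W\le(1+4/\lambda+o(1))\,K(\lambda d)\,W_1(\mu,\nu)$.*

*(b) HAPS uses at most $b$ bits and gives $\widehat W\le\big[(1+4/\lambda+o(1))\,K(\Lambda)+19\big]\,W_1(\mu,\nu)$.*

The proof is in Appendices A.3 and A.4.

### 4.3 The End-to-End View

**Corollary 1.** *For $\lambda\ge1$, integers $b\ge0$ and $\Lambda=\lambda d(1+b)^{1/d}$,*

$$(1-o(1))K(\Lambda)\le A^*(d,\lambda,b)\le(1+4/\lambda+o(1))K(\Lambda)+19 .$$

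*The additive constant can be dropped if $\ln(1+b)=o(d\ln(\lambda d))$.*

*Proof.* Take $n=1+b$ in Theorem 1. Then $\Lambda_n\le e^{1/\eta}\Lambda\le\Lambda^{1+\eta}$ for large $d$. Apply (2) and let $\eta\to0$. The upper bound is Theorem 2(b). Under the last condition, (2) gives $K(\lambda d)=(1+o(1))K(\Lambda)$, so Theorem 2(a) applies. ∎

We now return to collaborator selection. When the candidates share their Lipschitz constants, OCS aims to minimize

$$\Phi_j=\mathrm{err}_j+2\theta\,W_1(\mu_j,\nu),$$

where $\mathrm{err}_j$ is the in-domain error of candidate $j$ and $\theta$ is the Lipschitz constant of the hypotheses. It uses $\widehat W$ in place of $W_1$.

**Corollary 2.** *For every $b$-bit sampler there is an instance with two candidates on which, with probability at least $3/4$, OCS selects a candidate of score at least $(1-o(1))K(\Lambda)\min_j\Phi_j$. With RPS or HAPS, the selected score is always at most $\min_j\Phi_j$ times the corresponding factor in Theorem 2.*

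*Proof.* Take $\mu,\nu$ as in the proof of Corollary 1, and let $A$ be slightly smaller than the factor obtained there. We may assume $A>1$. Candidate 1 has distribution $\mu$ and error zero. Candidate 2 has distribution $\nu$ and error $2\theta A\,W_1(\mu,\nu)$, which is realized by adding a constant to a Lipschitz labeling function. Its estimated distance is $V(0;\lambda\sigma)=0$. Hence OCS selects it with probability at least $3/4$, and $\Phi_2=A\Phi_1$.

Conversely, if $W_1\le\widehat W\le AW_1$ for every candidate, then each estimated score lies in $[\Phi_j,A\Phi_j]$. ∎

## 5 Analysis and Discussion

**Effect of the weight and the budget.** Table 1 evaluates Corollary 1. In particular, if $\lambda=2^{o(d)}$, then constant distortion requires $2^{\Omega(d^2)}$ bits, and $2^{O(d^2)}$ bits suffice.

**Table 1.** Optimal distortion as $d\to\infty$, for fixed $\alpha>0$.

| Weight $\lambda$ | Bits $b$ | $A^*(d,\lambda,b)$ |
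|---|---|---|
| $10$ | $2^{O(d)}$ | between $1-o(1)$ and $1.4+o(1)$ times $\sqrt{d/(2\ln d)}$ |
| $d^{\alpha}$ | $2^{O(d)}$ | $(1+o(1))\sqrt{d/(2(1+\alpha)\ln d)}$ |
| $e^{\alpha d}$ | $2^{o(d^2)}$ | $(1-e^{-2\alpha})^{-1/2}+o(1)$ |
| $10$ | $e^{\alpha d^2}$ | $\Theta(1+\alpha^{-1/2})$ |

**Datasets of a given size.** The hard datasets in Corollary 1 grow with $b$, but Theorem 1 also applies to each fixed $n$. Suppose that $\lambda=2^{o(d)}$ and $n=2^{o(d^2)}$. By (1), constant distortion on $n$-point datasets forces $\ln\Lambda_n=\Omega(d)$, and hence $b=\Omega(nd)$. This is the order of the cost of sending all the features with a constant number of bits per coordinate.

**Generalization to other samplers.** One might run a new protocol for every penalty point, or pool a minibatch from both domains. In both cases, let $\sigma$ be the law of the resulting point.

**Theorem 3.** *Let $\lambda\ge1$.*

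*(a) Suppose that each penalty point is output by one of the nodes after a fresh protocol of at most $q$ bits. Then the distortion is at least $(1-o(1))K(2^q\lambda d)$.*

*(b) Suppose that each penalty point is a randomized function of $m$ fresh independent samples from each of $\mu$ and $\nu$, and of no other information about them. Then the distortion is at least $(1-o(1))K(\lambda d\,m^{2/d})$.*

The proof is in Appendix A.5. By (a), constant distortion with $\lambda=2^{o(d)}$ costs $\Omega(d)$ bits per penalty point. Part (b) covers interpolation along an optimal matching of two minibatches. RPS needs only one sample. It is therefore asymptotically optimal among centralized minibatch samplers when $\lambda\to\infty$ and $\ln m=o(d\ln(\lambda d))$.

**Scope and Future Work.** Our results describe the optimal value of the penalized objective. They do not describe the training dynamics of a fixed network, and the discriminator in Theorem 1 has up to $n$ local pieces. They also do not cover Lipschitz constraints built into the architecture, or penalties on the maximal gradient [17], where the penalty point changes with the function being evaluated. We have not determined the exact constant for bounded $\lambda$, or whether the additive term in Theorem 2(b) is needed. We do not claim that Theorem 3(a) is tight for large $q$.

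## 6 Conclusion

Exchanging discriminator gradients distributes the two averages in the Wasserstein objective, but the penalty still has to be placed without seeing the other node's data. For optimal discriminators and worst-case data in a high-dimensional unit ball, the resulting loss is of order $K(\lambda d(1+b)^{1/d})$. The same loss applies to the collaborator score used by OCS. A radial sampler that sends no bits attains it up to constants for all budgets $b\le(\lambda d)^{O(d)}$.

## Appendix A: Proofs and Analysis

Throughout, $\eta\in(0,1/100]$ is fixed, and "for large $d$" means for $d\ge d_0(\eta)$. The parameter $\Lambda$ is always at least $d$, so $\Lambda^{-\eta}$ and $\Lambda^{-\eta}\ln\Lambda$ tend to zero uniformly. Statements with $o(1)$ follow by letting $\eta\to0$ slowly.

### A.1 Basic Facts

**Lemma 1.** *The value $V(\xi;\sigma)$ does not change if $(|\nabla f|-1)_+^2$ is replaced by $(|\nabla f|-1)^2$.*

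*Proof.* The two-sided penalty is at least the one-sided penalty. For the converse, fix $f$ and $\epsilon\in(0,1)$. Choose finitely many disjoint compact sets $E_j$ that carry all but $\epsilon$ of $\sigma$, such that $\nabla f$ varies by at most $\epsilon$ on each. Choose smooth cutoffs $\chi_j$ with values in $[0,1]$ and disjoint compact supports, with $\chi_j=1$ near $E_j$.

If $|\nabla f|\ge1$ on all of $E_j$, put $s_j=0$. Otherwise $\nabla f$ takes a value $a_je_j$ on $E_j$, with $0\le a_j<1$ and $|e_j|=1$. In that case choose a 1-periodic $C^1$ function $s_j$ with $|s_j'|\le2$, such that $s_j'\in\{1-a_j,-1-a_j\}$ outside a fraction $\epsilon$ of the period. For $\omega$ uniform on $[0,1]$, set

$$f_N(z)=f(z)+\frac1N\sum_j\chi_j(z)\,s_j(N\langle e_j,z\rangle+\omega).$$

Then $f_N\to f$ uniformly, and $|\nabla f_N|\le\sup|\nabla f|+3$ for large $N$. At each point of a set $E_j$ with $s_j\ne0$, we have $\big||\nabla f_N|-1\big|\le\epsilon$ with probability at least $1-\epsilon$. On the other sets $E_j$, the two penalties agree. Thus the expected two-sided penalty of $f_N$ exceeds the one-sided penalty of $f$ by at most $O(\epsilon)$, with a constant depending only on $f$ and $\sigma$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

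For fixed $f$, the objective is linear in $(\xi,\sigma)$. Hence $V$ is nonincreasing in $\sigma$ and satisfies

$$V(\xi+\xi';\sigma+\sigma')\le V(\xi;\sigma)+V(\xi';\sigma').\tag{3}$$

The same holds for integrals of pairs $(\xi,\sigma)$. Also $V(-\xi;\sigma)=V(\xi;\sigma)$.

A *flow* for $\xi$ is a finite measure on polygonal paths whose starting measure minus ending measure is $\xi$. Its *traffic* $\tau$ is the integral of the arclength measures of the paths. We write $|\tau|$ for the total mass of $\tau$.

**Lemma 2.** *If $\xi$ has a flow with traffic $\tau\le a\sigma$, then $V(\xi;\sigma)\le(1+a/4)|\tau|$.*

*Proof.* Put $h=(|\nabla f|-1)_+$. Integration along the paths gives $\int f\,d\xi\le|\tau|+\int h\,d\tau$. Now use $h\le a/4+h^2/a$. ∎

Let $B_x^\rho$ be the uniform distribution on the ball of radius $\rho$ around $x$.

**Lemma 3.** *Let $d\ge2$ and $r=|x-y|$.*

*(i) For a unit vector $e$ and $0\le c<1$,*

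$$\tfrac1{2d}(1-c^2)^{(d-1)/2}\le\Pr[\langle\Theta,e\rangle\ge c]\le(1-c^2)^{(d-1)/2}.$$

*(ii) $\mathrm{TV}(B_x^\rho,B_y^\rho)\le\sqrt d\,r/\rho$.*

*(iii) If $w\in[x,y]$, then every $z$ satisfies $\min(|z-x|^2,|z-y|^2)\le|z-w|^2+r^2/4$.*

*Proof.* Let $v_d$ be the volume of the unit ball. The ratio $v_d/v_{d-1}=\int_{-1}^1(1-s^2)^{(d-1)/2}ds$ lies in $[1/\sqrt d,2]$. For the lower estimate, restrict the integral to $|s|\le1/\sqrt d$.

For (i), projection onto $e^\perp$ shows that the cap has area at least $v_{d-1}(1-c^2)^{(d-1)/2}$, and the sphere has area $dv_d$. For the upper bound, the density of $\langle\Theta,e\rangle$ is proportional to $(1-s^2)^{(d-3)/2}$. On $[c,1]$, substitute $1-s^2=(1-c^2)(1-u^2)$. Since $s\ge u$, we have $ds\le(1-c^2)\,du$, which gives the bound.

For (ii), slicing parallel to $x-y$ shows that the part of one ball outside the other has volume at most $r\,v_{d-1}\rho^{d-1}$.

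For (iii), write $w=(1-s)x+sy$ and use

$$(1-s)|z-x|^2+s|z-y|^2=|z-w|^2+s(1-s)r^2.\qquad∎$$

### A.2 Proof of Theorem 1

Write $\Lambda=\Lambda_n$ and set

$$c=\frac1{K(\Lambda^{1+2\eta})},\qquad K_0=\frac{1-2\eta}{c},\qquad p=\Lambda^{-1-\eta}.$$

By (2), $K_0\ge(1-3\eta)K(\Lambda)$. If $K_0<1$, the theorem follows from $\widehat W\ge W_1$. We therefore assume $K_0\ge1$. For large $d$, (1) and Lemma 3(i) give

$$K_0\le\sqrt d,\qquad \Pr[\langle\Theta,e\rangle\ge c]\le p.\tag{4}$$

**The instance.** Put $\rho=n^{-1/d}/3$ and $r=\eta\rho/\sqrt d$. A maximal $2\rho$-separated subset of the ball of radius $1-\rho$ has at least $((1-\rho)/(2\rho))^d\ge n$ points. So the unit ball contains disjoint open balls $\Omega_1,\dots,\Omega_n$ of radius $\rho$.

Independently for each $i$, choose $M_i$ uniformly in the ball $\Omega_i'$ of radius $\rho/2$ concentric with $\Omega_i$, and choose an independent uniform unit vector $U_i$. Put

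$$X_i=M_i-\tfrac r2U_i,\qquad Y_i=M_i+\tfrac r2U_i.$$

Let $\mu$ be uniform on the $X_i$ and $\nu$ uniform on the $Y_i$. Then $0<W_1(\mu,\nu)\le r$.

**A discriminator for one pair.** Put $R=K_0r/2$ and $w=\eta r/2$. Choose two $C^1$ functions as follows.

- The function $\varphi:[0,\infty)\to[0,R]$ is 1-Lipschitz, constant near 0, and zero on $[R,\infty)$, with $\varphi(0)\ge(1-\eta)R$.
- The function $\chi:\mathbb R\to[0,1]$ equals 1 on $(-\infty,-w]$ and 0 on $[0,\infty)$, with $|\chi'|\le2/w$.

With $s=\langle z-M_i,U_i\rangle$, define

$$f_i(z)=\chi(s)\,\varphi(|z-X_i|)-\chi(-s)\,\varphi(|z-Y_i|).$$

Since $R+r/2\le\eta\rho$, this function is supported in $\Omega_i$. It satisfies

$$f_i(X_i)-f_i(Y_i)\ge(1-\eta)K_0r,\qquad |\nabla f_i|\le1+2K_0/\eta.\tag{5}$$

Moreover, $|\nabla f_i|\le1$ outside the set

$$S_i=\{-w<s<0,\ |z-X_i|<R\}\cup\{0<s<w,\ |z-Y_i|<R\}.$$

Define two cones inside $\Omega_i$:

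$$\begin{aligned}
\Gamma_i^C&=\{z\in\Omega_i\setminus\{X_i\}:\langle z-X_i,U_i\rangle\ge c|z-X_i|\},\\
\Gamma_i^T&=\{z\in\Omega_i\setminus\{Y_i\}:\langle z-Y_i,-U_i\rangle\ge c|z-Y_i|\}.
\end{aligned}$$

We claim that $S_i\subseteq\Gamma_i^C\cap\Gamma_i^T$. On the first part of $S_i$, the cosine of the angle between $z-X_i$ and $U_i$ is at least $(r/2-w)/R=(1-\eta)/K_0\ge c$. On the second part, reflection in the hyperplane $s=0$ gives $|z-X_i|\le R+2w$. There the cosine is at least $1/(K_0+2\eta)\ge c$. The inclusion in $\Gamma_i^T$ is symmetric.

**What a node knows without communication.** Given $X_i=x$, the vector $U_i$ is uniform on $\{u:x+ru/2\in\Omega_i'\}$. Let $a(x)$ be the normalized surface measure of this set, and call $x$ *regular* if $a(x)\ge1/2$. For an independent uniform unit vector $U'$, Lemma 3(ii) gives

$$\mathbb E[1-a(X_i)]=\Pr\big[M_i+\tfrac r2(U'-U_i)\notin\Omega_i'\big]\le\frac{\sqrt d\,r}{\rho/2}=2\eta.$$

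Thus $X_i$ is irregular with probability at most $4\eta$.

Suppose that $X_i$ is regular. Then the conditional law of $U_i$ is at most twice the uniform law. By (4), each fixed point lies in $\Gamma_i^C$ with conditional probability at most $2p$. Hence, for any fixed finite measure $\varsigma$ and any $k>0$, Markov's inequality gives

$$\Pr\big[\varsigma(\Gamma_i^C)>e^kp\,\varsigma(\Omega_i)\ \big|\ X_i\big]\le2e^{-k}.\tag{6}$$

**What communication adds.** Let $\omega$ denote all the random coins, $\Pi$ the transcript, and $X=(X_1,\dots,X_n)$. The measure $\sigma_C$ is a function of $(X,\omega,\Pi)$. Given $(X,\omega)$, the vectors $U_i$ are independent. Therefore, in nats,

$$\sum_iI_i\le I(U_1,\dots,U_n;\Pi\mid X,\omega)\le b\ln2,\qquad I_i:=I(U_i;\Pi\mid X,\omega).$$

Set $k=(1+b/n)/\eta$. Let $E_i$ be the event that $X_i$ is regular and $\sigma_C(\Gamma_i^C)>e^kp\,\sigma_C(\Omega_i)$.

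Let $P$ be the law of $(X,\omega,\Pi,U_i)$. Let $P'$ be the law obtained by keeping $(X,\omega,\Pi)$ and resampling $U_i$ given $X_i$. Then $\mathrm{KL}(P\|P')=I_i$, and (6) gives $P'(E_i)\le2e^{-k}$. Data processing for the indicator of $E_i$ yields

$$P(E_i)\le\frac{I_i+\ln2}{k-\ln2}.$$

The average over $i$ is at most $(1+b/n)\ln2/(k-\ln2)\le\eta$.

The same argument applies to the target node. Call $i$ *good* if

$$\sigma_C(\Gamma_i^C)\le e^kp\,\sigma_C(\Omega_i)\quad\text{and}\quad\sigma_T(\Gamma_i^T)\le e^kp\,\sigma_T(\Omega_i).$$

The expected fraction of indices that are not good is at most $2(4\eta+\eta)=10\eta$. With probability at least $3/4$, this fraction is at most $40\eta$.

**Assembling the discriminator.** On this event, let $f=\sum_{i\text{ good}}f_i$. By (5),

$$\int f\,d(\mu-\nu)\ge(1-41\eta)K_0r.$$

The balls $\Omega_i$ are disjoint, so $\sigma(\bigcup_{i\text{ good}}S_i)\le e^kp$. By (4) and (5), the penalty of $f$ divided by $K_0r$ is at most

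$$\frac{4\lambda K_0e^kp}{\eta^2r}\le\frac{12\,\lambda d\,n^{1/d}e^kp}{\eta^3}=\frac{12\,e^{1/\eta}}{\eta^3}\,\Lambda^{-\eta}.\tag{7}$$

This is at most $\eta$ for large $d$. Hence

$$\widehat W\ge(1-42\eta)K_0r\ge(1-45\eta)K(\Lambda)\,W_1(\mu,\nu).$$

The probability is over both the instance and the coins. By averaging, some fixed instance has the required property. ∎

### A.3 Proof of Theorem 2(a)

For $\Lambda\ge d$, write $\ell=\ln\Lambda$ and $K_1=K(\Lambda^{1-2\eta})$. By (1), (2) and the definition of $K$,

$$K_1\le\frac{K(\Lambda)}{\sqrt{1-2\eta}},\qquad K_1^2\ge\frac d{2\ell},\qquad (1+K_1^{-2})^{d/2}\le(1-K_1^{-2})^{-d/2}=\Lambda^{1-2\eta}.\tag{8}$$

For $\rho>0$, let $\kappa_x$ be the law of $x+2\rho u\Theta$. Then $2\rho\kappa_x$ is the traffic of the random segment $[x,x+2\rho\Theta]$. If $s_d$ is the area of the unit sphere, the density of $\kappa_x$ is $(2\rho s_d|z-x|^{d-1})^{-1}$ on $|z-x|\le2\rho$.

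**Lemma 4.** *For large $d$, the following holds. If $td/\rho\ge\Lambda^{1-\eta}$ and $r=|x-y|\le2\rho/K_1$, then*

$$V\big(\delta_x-\delta_y;\,t(\kappa_x+\kappa_y)\big)\le(1+2\eta)(1+\rho/t)\,K_1r.$$

*Proof.* We may assume $r>0$. We use a different flow in each of two ranges of $\ell$.

*Case 1: $\ell\ge\sqrt d$.* Choose a direction uniformly from the cap $\{\vartheta:\langle\vartheta,y-x\rangle\ge r/K_1\}$. Travel from $x$ in that direction to the hyperplane bisecting $[x,y]$, and then travel straight to $y$. Each leg has length at most $K_1r/2\le\rho$, and the second leg is the mirror image of the first.

By Lemma 3(i) and (8), the cap has measure $p_0\ge\Lambda^{2\eta-1}/(2d)$. The traffic is at most $(2\rho/p_0)(\kappa_x+\kappa_y)$. Lemma 2 bounds the value by

$$K_1r\Big(1+\frac{\rho}{2p_0t}\Big)\le K_1r\,(1+d^2\Lambda^{-\eta})\le(1+\eta)K_1r.$$

*Case 2: $\ell<\sqrt d$.* Put $R_0=K_1r/2$. Let $R$ be uniform on $[R_0,(1+\eta)R_0]$, and let $L_w$ be the law of $w+R\Theta$. Write

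$$\delta_x-\delta_y=(\delta_x-L_x+L_y-\delta_y)+(L_x-L_y),$$

and give each part half of the penalty measure.

The first part has a radial flow of total length at most $(1+\eta)K_1r$ and traffic at most $2\rho(\kappa_x+\kappa_y)$. By Lemma 2, its value is at most $(1+\eta)(1+\rho/t)K_1r$.

For the second part, translate $L_x$ to $L_y$. The traffic is $r$ times the average of $L_w$ over $w\in[x,y]$. On its shell, $L_w$ has density $(\eta R_0s_d|z-w|^{d-1})^{-1}$. By Lemma 3(iii), a point $z$ of that shell is within distance

$$|z-w|\sqrt{1+K_1^{-2}}\le\sqrt2(1+\eta)\rho<2\rho$$

of $x$ or of $y$. Comparing densities and using (8), we obtain

$$L_w\le\frac{2\rho\,\Lambda^{1-2\eta}}{\eta R_0}(\kappa_x+\kappa_y).$$

Lemma 2 bounds the value of this part by

$$r\Big(1+\frac{2\rho\,\Lambda^{1-2\eta}}{\eta K_1t}\Big)\le K_1r\Big(\frac1{K_1}+\frac{4\ell\,\Lambda^{-\eta}}{\eta}\Big).$$

In this case $1/K_1\le\sqrt2\,d^{-1/4}$, so the last bound is at most $\eta K_1r$ for large $d$. Add the two parts using (3). ∎

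To analyze RPS, take $\Lambda=\lambda d$, $\rho=1$ and $t=\lambda/4$. The hypothesis $td/\rho\ge\Lambda^{1-\eta}$ holds for large $d$. Let $\gamma_x$ be the law of $ux$, and let $\pi$ be an optimal coupling of $\mu$ and $\nu$. Then

$$\lambda\sigma=\int t(\kappa_x+\kappa_y+\gamma_x+\gamma_y)\,d\pi(x,y).$$

A pair at distance $r\le2/K_1$ contributes at most $(1+2\eta)(1+4/\lambda)K_1r$, by Lemma 4.

For a pair with $r>2/K_1$, use the path $x\to0\to y$. Its length is at most $2$ and its traffic is at most $\gamma_x+\gamma_y$. By Lemma 2, the pair contributes at most $2(1+1/\lambda)\le(1+1/\lambda)K_1r$.

Integrating over $\pi$ and using (3) and (8) proves part (a). ∎

### A.4 Proof of Theorem 2(b)

Put $\beta=(1+b)^{1/d}$ and $\Lambda=\lambda d\beta$, and define $\ell$ and $K_1$ as above.

If $\beta\le\Lambda^\eta$, HAPS runs RPS. In that case $\lambda d\ge\Lambda^{1-\eta}$, and the claim follows from part (a) and (2). From now on, assume $\beta>\Lambda^\eta$.

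**Parameters.** Set

$$\varepsilon=\frac{\Lambda^{\eta/2}}\beta,\qquad \rho=\frac{\varepsilon\sqrt{2\ell}}\eta,\qquad\rho'=\rho\sqrt{1+K_1^{-2}},\qquad t=\frac\lambda{10}.$$

For large $d$ we have

$$\varepsilon\le\eta\rho,\qquad\rho\le\eta,\qquad td/\rho\ge\Lambda^{1-\eta},\qquad\varepsilon\sqrt d/\rho\le\eta K_1.\tag{9}$$

The net is a maximal $\varepsilon$-separated subset of the ball of radius 2. It has $n_0\le(5/\varepsilon)^d$ points. Put $M=\lceil4n_0^3/\varepsilon\rceil$. Each histogram is rounded to a probability vector, with every entry changed by at most $1/M$. The number of bits exchanged is

$$2n_0\lceil\log_2(M+1)\rceil=O(d\ell)\,\big(5\beta\Lambda^{-\eta/2}\big)^d\le\beta^d/2\le b$$

for large $d$.

**Decomposition.** Write $B_x=B_x^\rho$. For $z\sim B_x$, let $Q_x$ be the law of $\mathrm{rd}(z)$, and let $\psi_x$ be the law of a uniform point of $[z,\mathrm{rd}(z)]$. Let $\bar\sigma_1$ and $\bar\sigma_2$ be the laws of the last two options in step 3 of HAPS. For an optimal coupling $\pi$ of $\mu$ and $\nu$, put $\xi=\int(Q_x-Q_y)\,d\pi$. Then

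$$\begin{aligned}
\mu-\nu&=\xi+\int\big[(\delta_x-Q_x)-(\delta_y-Q_y)\big]\,d\pi,\\
\lambda\sigma&=\frac\lambda5(\bar\sigma_1+\bar\sigma_2)+\int t\big(\kappa_x+\kappa_y+B_x^{\rho'}+B_y^{\rho'}+\psi_x+\psi_y\big)\,d\pi.
\end{aligned}$$

By (3), we may treat $\xi$ and each pair $(x,y)$ separately. Let $r=|x-y|$.

**Far pairs, $r>2\rho/K_1$.** Route $\delta_x$ radially to $B_x$, with traffic at most $2\rho\kappa_x$. Then route $B_x$ to $Q_x$ along the rounding segments, with traffic at most $\varepsilon\psi_x$. Do the same for $y$. Since $t\ge1/10$, Lemma 2 and (9) bound the contribution by

$$2\rho(1+7\eta)\le(1+7\eta)K_1r.$$

**Near pairs, $r\le2\rho/K_1$.** Write the integrand as

$$(\delta_x-\delta_y)+(B_y-B_x)+\big[(Q_y-Q_x)-(B_y-B_x)\big].$$

The first term uses $t(\kappa_x+\kappa_y)$. By Lemma 4 and (9), it contributes $(1+O(\eta))K_1r$.

For the second term, translate the ball. By Lemma 3(iii), the ball of radius $\rho$ around any $w\in[x,y]$ lies in the union of the balls of radius $\rho'$ around $x$ and $y$. By (8), the traffic is at most $r\Lambda^{1-2\eta}(B_x^{\rho'}+B_y^{\rho'})$. The contribution is thus at most

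$$r\Big(1+\frac{r\Lambda^{1-2\eta}}{4t}\Big)\le r+K_1r\,\ell\Lambda^{-\eta}\le r+\eta K_1r.$$

For the third term, weight the segments $[z,\mathrm{rd}(z)]$ by $|B_y-B_x|$, and orient them according to the sign of $B_y-B_x$. This flow has traffic at most $\varepsilon(\psi_x+\psi_y)$. By Lemma 3(ii) and (9), its total length is at most

$$2\varepsilon\sqrt d\,r/\rho\le2\eta K_1r.\tag{10}$$

It contributes at most $3\eta K_1r$.

Altogether, the pairs contribute at most $\big((1+O(\eta))K_1+1\big)W_1(\mu,\nu)$.

**The histogram term.** For a signed measure of total mass zero, let $\|\cdot\|$ denote the transport cost between its positive and negative parts. This is a norm. The bound (10) holds for pairs at any distance, so

$$\|\xi\|\le(1+2\eta K_1)\,W_1(\mu,\nu).\tag{11}$$

Let $\tilde\xi$ be the difference of the rounded histograms. The net has diameter at most 4, so $\|\xi-\tilde\xi\|\le4n_0/M\le\varepsilon n_0^{-2}$.

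The coupling computed by the nodes is a flow for $\tilde\xi$ with traffic at most $4\bar\sigma_1$. Since $\lambda\ge1$, Lemma 2 gives

$$V(\tilde\xi;\lambda\bar\sigma_1/5)\le6\|\tilde\xi\|.$$

Next, let $\xi'$ be any zero-mass signed measure on the net with $\|\xi'\|\le\varepsilon n_0^{-2}$. The net is $\varepsilon$-separated, so an optimal plan for $\xi'$ moves total mass at most $n_0^{-2}$. Its traffic is therefore at most $4\bar\sigma_2$, and

$$V(\xi';\lambda\bar\sigma_2/5)\le6\|\xi'\|.$$

If $\|\xi\|\le\varepsilon n_0^{-2}$, apply this bound to $\xi'=\xi$. Otherwise $\|\xi-\tilde\xi\|\le\|\xi\|$ and $\|\tilde\xi\|\le2\|\xi\|$, and we apply the two bounds to $\tilde\xi$ and to $\xi'=\xi-\tilde\xi$. In either case the histogram term contributes at most $18\|\xi\|$.

With (11), we conclude that

$$\widehat W\le\big((1+O(\eta))K_1+19\big)W_1(\mu,\nu).$$

The first inequality of (8) completes the proof. ∎

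### A.5 Proof of Theorem 3

**Part (a).** For each possible transcript $\Pi$, let $\sigma_C^\Pi$ be the law, over the coins, of the point that the collaborator would output on seeing $\Pi$. Where it would output no point, let it output the origin. This law depends only on $\mu$. Define $\sigma_T^\Pi$ in the same way.

Let $\bar\sigma_C$ and $\bar\sigma_T$ be the averages of these laws over the transcripts. They form a 0-bit sampler with penalty measure $\bar\sigma$, and

$$\sigma\le\sum_\Pi(\sigma_C^\Pi+\sigma_T^\Pi)\le2^{q+1}\bar\sigma.$$

Hence $\widehat W\ge V(\mu-\nu;2^{q+1}\lambda\bar\sigma)$. Apply Corollary 1 with weight $2^{q+1}\lambda$ and $b=0$. By (2), the extra factor 2 changes $K$ by a factor $1-o(1)$.

**Part (b).** Put $\Lambda_*=\lambda d\,m^{2/d}$ and $n=\lceil m^2\Lambda_*^2\rceil$. Use the construction of Appendix A.2 with this $n$ and with $b=0$, so that $k=1/\eta$. For large $d$, we have $\Lambda_n\le\Lambda_*^{1+\eta}$, and hence $m^2/n\le\Lambda_*^{-2}\le p$.

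Generate the two minibatches by drawing uniform indices from $\{1,\dots,n\}$. Let $\sigma_i^C\le\sigma$ be the part of the output law on which index $i$ is absent from the target's minibatch. Let $\sigma_i^T\le\sigma$ be the part on which it is absent from the collaborator's minibatch. The index occurs in both with probability at most $(m/n)^2$, so

$$\sigma(S_i)\le\sigma_i^C(\Gamma_i^C)+\sigma_i^T(\Gamma_i^T)+(m/n)^2.$$

The measure $\sigma_i^C$ is determined by $X_i$ and the other pairs, which are independent of pair $i$. Thus (6) applies to it directly, and symmetrically to $\sigma_i^T$.

Call $i$ good if $\sigma_i^C(\Gamma_i^C)$ and $\sigma_i^T(\Gamma_i^T)$ are both at most $e^kp\,\sigma(\Omega_i)$. An index fails to be good with probability at most $2(4\eta+2e^{-k})\le10\eta$. Summing over the good indices gives

$$\sigma\Big(\bigcup_{i\text{ good}}S_i\Big)\le2e^kp+m^2/n\le3e^kp.$$

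The bound (7) grows by a factor of 3 and is still at most $\eta$ for large $d$. As before, some instance has $\widehat W\ge(1-45\eta)K(\Lambda_n)W_1(\mu,\nu)$. Finally, (2) gives $K(\Lambda_n)\ge K(\Lambda_*)/\sqrt{1+\eta}$. ∎
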